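# The Convex Relaxation of Graph Matching Is Estimable from Samples, with Minimax Error 1/(4 log\* q)

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph matching is commonly relaxed to the convex problem of minimizing $\|AX-XB\|$ over doubly stochastic matrices $X$. For the cut and spectral norms, the normalized optimal value is known to be small exactly when the two graphs have similar tree homomorphism densities. The Frobenius norm, which is the usual choice in practice, was expected to give a different topology. We prove that it gives the same one, and that no Schatten $p$-norm with $p<2$ does. We also find the exact asymptotics. If the spectral value is at most $\varepsilon$, the largest possible Frobenius value is $(\frac12+o(1))/\log^*(1/\varepsilon)$. The Frobenius value can be estimated from $q$ edge queries, whatever the size of the graphs, with minimax error $(\frac14+o(1))/\log^*q$. Both constants are the same for the linear programming relaxation. The upper bounds come from averaging nested graph coarsenings, and the lower bounds from an explicit dual certificate.

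## 1 Introduction

Comparing two graphs without a known node correspondence is a basic task in graph learning. Searching over all correspondences is intractable, so a standard approach solves
$$\min_{X\text{ doubly stochastic}}\|AX-XB\|, \tag{1}$$
where $A$ and $B$ are the adjacency matrices. The Frobenius norm gives a quadratic program (Zaslavskiy et al., 2009; Aflalo et al., 2015), and the entrywise $\ell_1$ norm gives a linear program (Almohamad & Duffuaa, 1993).

The value of (1) vanishes exactly when the Weisfeiler–Leman test cannot separate the graphs (Tinhofer, 1986), or equivalently when their tree homomorphism counts agree (Dvořák, 2010). Grohe (2020) proposed this value as a graph distance and asked whether its correspondence with homomorphism counts has an approximate version. Böker (2021) gave a positive answer for the cut and spectral norms, calling the resulting metrics *tree distances*. He set the Frobenius norm aside on the grounds that it "would lead to a different topology."

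This expectation is natural. The difference of two independent random graphs is negligible in the normalized spectral norm but of constant size in the normalized Frobenius norm, and relabeling does not help. A coupling, however, can average as well as relabel. We show that the Frobenius norm is the last Schatten norm for which averaging closes the gap. Our contributions are as follows.

- We answer Grohe's question affirmatively for the quadratic and linear programs. We determine their modulus of continuity with respect to the tree distance, including the leading constant.
- We show that their values can be estimated with a number of queries independent of the graph size. For expected error $\epsilon$, the optimal number is a tower of twos of height $(\frac14+o(1))/\epsilon$.
- We settle both questions for all Schatten norms. The correspondence with tree densities holds, and the value is estimable, if and only if $p\ge2$.

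## 2 Related Work

Much of the theory of (1) concerns recovery of a planted permutation (Aflalo et al., 2015; Lyzinski et al., 2016; Massoulié et al., 2026). We study the optimal value on arbitrary inputs. The closest work is Böker (2021), whose results for trees rest on compactness. Böker et al. (2023) show that the tree distance also describes what message-passing networks can separate, and Morris et al. (2024) call for explicit versions of such equivalences. Sverdlov et al. (2024) build a network that is bi-Lipschitz for a version of (1) on graphs of bounded size. Our bounds are uniform in the size.

The values of dense constraint satisfaction problems can be estimated from $\mathrm{poly}(1/\epsilon)$ samples (Alon et al., 2003), and certain quadratic programs can be estimated in constant time (Hayashi & Yoshida, 2016). Borgs et al. (2008) characterize estimable graph parameters by continuity in the cut distance. To our knowledge, this continuity had not been established for the Frobenius or $\ell_1$ version of (1).

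Our proofs draw on three existing techniques. We represent a coarsening by a mass-weighted orthogonal projection and a coupling by a contraction, as Chen et al. (2023) do for the Gromov–Wasserstein distance. Averaging projections to reduce a commutator is the idea behind quasicentral approximate units (Arveson, 1977; Voiculescu, 1979). Hierarchies of nearly orthogonal bipartitions underlie tower-type lower bounds for regularity lemmas (Gowers, 1997; Fox & Lovász, 2017), including a version that constrains only degrees (Garbe & Hladký, 2024). Those lower bounds concern partitions, while ours must hold against every fractional coupling.

## 3 Notations and Preliminaries

Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(j+1)=2^{\mathrm{tow}(j)}$. We write $\log^*x$ for the least $j$ with $\mathrm{tow}(j)\ge x$.

### 3.1 Graphs and kernels

A graph $G=(V,\mu,A)$ has a finite node set $V$, a fully supported probability mass $\mu$, and a symmetric function $A:V\times V\to[0,1]$. Simple graphs carry the uniform mass. A second graph is written $H=(V',\mu',B)$.

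A kernel $M:V\times V'\to\mathbb R$ acts as the operator $(Mf)(x)=\sum_yM(x,y)f(y)\mu'(y)$. Products of kernels are operator products, and $M^*$ is the transpose. With expectations under $\mu\otimes\mu'$, set
$$\langle M,M'\rangle=\mathbb E[M(x,y)M'(x,y)]=\mathrm{Tr}(M^*M'),\qquad \|M\|_r=(\mathbb E|M(x,y)|^r)^{1/r}.$$
The operator and Schatten norms are $\|M\|_{\rm op}$ and $\|M\|_{S_p}$. In particular, $\|M\|_{S_2}=\|M\|_2$.

The random simple graph $\mathbb G(m,G)$ is obtained by drawing $x_1,\dots,x_m$ independently from $\mu$ and joining each pair $i\ne j$ independently with probability $A(x_i,x_j)$.

### 3.2 Couplings and coarsenings

A *coupling* of $G$ and $H$ is a kernel $S\ge0$ with $S1=1$ and $S^*1=1$. Thus $\mu(x)\mu'(y)S(x,y)$ is a transport plan, and $\langle S,M\rangle$ is the expectation of $M$ under that plan. Couplings are closed under products, transposes and convex combinations.

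By Jensen's inequality, a coupling is a contraction on every $L^r$ (see also Chen et al., 2023, for $r=2$). Multiplying a kernel by a coupling on either side therefore increases none of the norms above. A coupling $R$ of rank at most $k$ has $\|R\|_2\le\sqrt k$, so
$$\|RM\|_r\le\sqrt k\,\|M\|_{\rm op},\qquad \|MR\|_r\le\sqrt k\,\|M\|_{\rm op}\qquad(r=1,2). \tag{2}$$

A partition of $V$ defines the *coarsening projection* $\Pi$, which replaces a function by its weighted mean on each cell. It is both an orthogonal projection and a coupling of $G$ with itself.

### 3.3 Relaxed matching distances

With minima over all couplings, define
$$d_r(G,H)=\min_S\|AS-SB\|_r,\qquad \delta(G,H)=\min_S\|AS-SB\|_{\rm op},$$
and define $d_{S_p}$ in the same way. Throughout, $r\in\{1,2\}$. For simple graphs on $n$ nodes, $d_2$ is the Frobenius value of (1) divided by $n$, and $d_1$ is the $\ell_1$ value divided by $n^2$. The quantity $\delta$ is Böker's spectral tree distance.

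Composing couplings shows that all of these are pseudometrics. The entries of $AS-SB$ lie in $[-1,1]$, which gives
$$d_1\le d_2,\qquad \delta\le d_2\le\sqrt{d_1}\le1. \tag{3}$$

## 4 Relaxed Graph Matching and the Tree Distance

Section 4.1 constructs a low-rank coupling that nearly commutes with a given graph. Section 4.2 uses it to bound $d_r$ in terms of $\delta$, and Section 4.3 treats the other Schatten norms. The proofs are in Appendices B and C.

### 4.1 Averaging nested coarsenings

**Theorem 4.1.** *There is a function $\eta(k)=(\frac12+o(1))/\log^*k$ with the following property for all large $k$. Every graph has a nested sequence of partitions, each with at most $k$ cells, whose coarsening projections have an average $Q$ satisfying*
$$\|AQ-QA\|_2\le\eta(k).$$
*In particular, $Q$ is a coupling of rank at most $k$.*

**Remark 4.2.** (i) The partitions come from color refinement with rounded degrees, so $Q$ is computable in polynomial time. (ii) The commutators at different levels are nearly orthogonal. Averaging $h$ levels gives an error of order $1/h$, whereas selecting the best level by pigeonhole gives only $1/\sqrt h$.

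### 4.2 The exact modulus of continuity

Low-rank couplings are a common way to accelerate graph comparison (Scetbon et al., 2022). Let $d_r^{(k)}$ be the minimum of $\|AS-SB\|_r$ over couplings of rank at most $k$.

**Theorem 4.3.** *For $r\in\{1,2\}$, as $\varepsilon\to0$ and $k\to\infty$,*
$$\sup_{\delta(G,H)\le\varepsilon}d_r(G,H)=\frac{\frac12+o(1)}{\log^*(1/\varepsilon)},\qquad
\sup_{G,H}\big(d_r^{(k)}(G,H)-d_r(G,H)\big)=\frac{\frac12+o(1)}{\log^*k}.$$
*Both statements remain true if the suprema are restricted to simple graphs of equal order.*

Let $t(T,G)$ be the homomorphism density of a tree $T$ in $G$. Combining Theorem 4.3 with (3) and Fact A.1 answers Grohe's question for both programs.

**Corollary 4.4.** *For sequences of simple graphs $G_i,H_i$ of arbitrary sizes, $d_r(G_i,H_i)\to0$ if and only if $t(T,G_i)-t(T,H_i)\to0$ for every tree $T$.*

**Remark 4.5.** (i) The Frobenius relaxation thus induces the topology that Böker et al. (2023) associate with message-passing networks. (ii) The equivalence is quantitatively very weak. Theorem 4.3 rules out any Hölder bound, and any bound by a negative power of a fixed iterate of the logarithm.

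### 4.3 The Frobenius norm is critical

**Theorem 4.6.** *If $p>2$, then $\delta\le d_{S_p}\le\delta^{1-2/p}$. If $1\le p<2$, there is $c_p>0$ such that, for every $\varepsilon>0$, some simple graphs of equal order satisfy $\delta(G,H)\le\varepsilon$ and $d_{S_p}(G,H)\ge c_p$.*

## 5 Estimating the Optimal Value from Samples

An algorithm is given $n$ and may adaptively query $q$ adjacency entries of two simple graphs on $n$ nodes. For a function $F$ of the pair, define
$$\mathcal R_q(F)=\inf_{\hat F}\ \sup_{n,G,H}\ \mathbb E\,|\hat F-F(G,H)|,$$
where the infimum is over all such randomized algorithms.

**Theorem 5.1.** *As $q\to\infty$:*

*(a) $\mathcal R_q(d_r)=(\frac14+o(1))/\log^*q$ for $r\in\{1,2\}$.*

*(b) The squared objective has $\mathcal R_q(d_2^2)=\Theta\big((\log^*q)^{-2}\big)$.*

*(c) $\mathcal R_q(d_{S_p})=O\big((\log q)^{-(1-2/p)/4}\big)$ for $p>2$, while $\mathcal R_q(d_{S_p})$ is bounded away from zero for $1\le p<2$.*

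The following algorithm attains the bound in (a).

> **Algorithm 1** (Coarsened relaxation on a sample)
>
> 1. Set $m=\lfloor\sqrt q\rfloor$, $\varepsilon=(\log m)^{-1/8}$ and $k=\lfloor1/\varepsilon\rfloor$.
> 2. Query $\hat G=\mathbb G(m,G)$ and $\hat H=\mathbb G(m,H)$, with adjacency kernels $\hat A$ and $\hat B$.
> 3. Compute the coupling $Q$ of Theorem 4.1 for $\hat G$.
> 4. Return $\min_S\|Q(\hat AS-S\hat B)\|_r+\eta(k)/2$.

**Cost.** The algorithm makes at most $2\binom m2\le q$ queries and solves one linear or convex quadratic program of size polynomial in $q$. The tower-type complexity is therefore entirely statistical.

## 6 Conclusions

The quadratic and linear relaxations of graph matching induce the same topology as tree homomorphism densities, and their values can be estimated from samples of bounded size. In both cases the worst-case rate is the reciprocal of the iterated logarithm, and we have identified its constant. For the squared objective we have determined the order but not the constant. All results use the normalization for dense graphs, and structured graph classes may admit much faster rates.

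## References

- Aflalo, Y., Bronstein, A., and Kimmel, R. On convex relaxation of graph isomorphism. *PNAS*, 2015.
- Almohamad, H. A. and Duffuaa, S. O. A linear programming approach for the weighted graph matching problem. *IEEE TPAMI*, 1993.
- Alon, N., Fernandez de la Vega, W., Kannan, R., and Karpinski, M. Random sampling and approximation of MAX-CSPs. *JCSS*, 2003.
- Arveson, W. Notes on extensions of C\*-algebras. *Duke Math. J.*, 1977.
- Böker, J. Graph similarity and homomorphism densities. *ICALP*, 2021. arXiv:2104.14213.
- Böker, J., Levie, R., Huang, N., Villar, S., and Morris, C. Fine-grained expressivity of graph neural networks. *NeurIPS*, 2023.
- Borgs, C., Chayes, J. T., Lovász, L., Sós, V. T., and Vesztergombi, K. Convergent sequences of dense graphs I. *Adv. Math.*, 2008.
- Chen, Y., Yao, R., Yang, Y., and Chen, J. A Gromov–Wasserstein geometric view of spectrum-preserving graph coarsening. *ICML*, 2023.
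- Dvořák, Z. On recognizing graphs by numbers of homomorphisms. *J. Graph Theory*, 2010.
- Fox, J. and Lovász, L. M. A tight lower bound for Szemerédi's regularity lemma. *Combinatorica*, 2017.
- Garbe, F. and Hladký, J. A tower lower bound for the degree relaxation of the regularity lemma. Preprint, 2024.
- Goldreich, O. and Trevisan, L. Three theorems regarding testing graph properties. *Random Structures & Algorithms*, 2003.
- Gowers, W. T. Lower bounds of tower type for Szemerédi's uniformity lemma. *GAFA*, 1997.
- Grohe, M. word2vec, node2vec, graph2vec, X2vec: Towards a theory of vector embeddings of structured data. *PODS*, 2020.
- Hayashi, K. and Yoshida, Y. Minimizing quadratic functions in constant time. *NeurIPS*, 2016.
- Hoeffding, W. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
- Lovász, L. *Large Networks and Graph Limits*. AMS, 2012.
- Lyzinski, V., et al. Graph matching: Relax at your own risk. *IEEE TPAMI*, 2016.
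- Massoulié, L., Varma, S. M., Vassaux, L., and Waldspurger, I. Phase transition in convex relaxations for graph alignment. arXiv:2606.15581, 2026.
- Morris, C., et al. Future directions in the theory of graph machine learning. *ICML*, 2024.
- Scetbon, M., Peyré, G., and Cuturi, M. Linear-time Gromov Wasserstein distances using low rank couplings and costs. *ICML*, 2022.
- Sverdlov, Y., Davidson, Y., Dym, N., and Amir, T. FSW-GNN: A bi-Lipschitz WL-equivalent graph neural network. arXiv:2410.09118, 2024.
- Tinhofer, G. Graph isomorphism and theorems of Birkhoff type. *Computing*, 1986.
- Voiculescu, D. Some results on norm-ideal perturbations of Hilbert space operators. *J. Operator Theory*, 1979.
- Zaslavskiy, M., Bach, F., and Vert, J.-P. A path following algorithm for the graph matching problem. *IEEE TPAMI*, 2009.

## A Useful Facts

**Fact A.1** (Böker, 2021, Theorems 6 and 7). *For sequences of simple graphs, $\delta(G_i,H_i)\to0$ if and only if $t(T,G_i)-t(T,H_i)\to0$ for every tree $T$.*

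**Fact A.2.** *There is an absolute constant $C$ such that $\mathbb E\,\delta(G,\mathbb G(m,G))\le C(\log m)^{-1/4}$ for every graph $G$ and every $m\ge2$.*

This combines two published bounds. The expected cut distance $\delta_\square$ between a graphon and its $m$-node sample is $O((\log m)^{-1/2})$ (Lovász, 2012, Lemma 10.16). Graphons also satisfy $\delta\le4\sqrt{\delta_\square}$ (Böker, 2021, Lemmas 17 and 19). The bound passes from step graphons to graphs because averaging a coupling over the steps does not increase its residual.

**Fact A.3** (Hoeffding, 1963). *Let $Y$ be a sum of $m$ variables with values in $[0,1]$, either independent or sampled without replacement from a finite population. Then $\Pr(|Y-\mathbb EY|>u)\le2e^{-2u^2/m}$.*

## B Proofs of the Main Theorems

We first prove Theorem 4.1. We then state two lemmas and deduce the other theorems from them. The lemmas are proved in Appendix C.

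### B.1 Proof of Theorem 4.1

Fix $h\ge2$ and divide $[0,1]$ into $h^2$ intervals of equal length. Let $\mathcal P_0=\{V\}$. Given $\mathcal P_j$, record for each node $x$ and each cell of $\mathcal P_j$ the interval containing the mean of $A(x,\cdot)$ over that cell. Refine $\mathcal P_j$ by these records to obtain $\mathcal P_{j+1}$.

Let $\Pi_j$ be the projection of $\mathcal P_j$. The entries of $A\Pi_j$ are the means just recorded. Every entry of $(I-\Pi_{j+1})A\Pi_j$ is therefore at most $h^{-2}$ in absolute value, and
$$\|(I-\Pi_{j+1})A\Pi_j\|_2\le h^{-2}. \tag{4}$$

Put $\Pi_{-1}=0$, $D_j=\Pi_j-\Pi_{j-1}$ and $M_j=D_{j+1}AD_j$. The $D_j$ are mutually orthogonal projections. For $0\le j<h$,
$$(I-\Pi_j)A\Pi_j=M_j+(I-\Pi_{j+1})A\Pi_j+D_{j+1}(I-\Pi_j)A\Pi_{j-1}.$$
The left side minus its transpose is $A\Pi_j-\Pi_jA$. Hence (4) gives
$$\|A\Pi_j-\Pi_jA-(M_j-M_j^*)\|_2\le4h^{-2}. \tag{5}$$

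The projection $\Pi_0=D_0$ is the all-ones kernel. So the $M_j$ and $M_j^*$ are distinct off-diagonal blocks of $A-\frac12\Pi_0$, whose entries lie in $[-\frac12,\frac12]$. By orthogonality,
$$\Big\|\sum_{j=0}^{h-1}(M_j-M_j^*)\Big\|_2^2=2\sum_{j=0}^{h-1}\|M_j\|_2^2\le\frac14. \tag{6}$$
Thus $Q=\frac1h\sum_{j=0}^{h-1}\Pi_j$ satisfies $\|AQ-QA\|_2\le\frac1{2h}+\frac4{h^2}$.

It remains to count cells. Let $k_j=|\mathcal P_j|$ and $b=3\log_2h\ge3$. Then $k_{j+1}\le k_jh^{2k_j}\le2^{bk_j}$. Since $2b\le2^b$, this gives $2bk_{j+1}\le2^{2bk_j}$, and so
$$\log^*k_h\le h+\log^*(6\log_2h).$$
Given $k$, choose the largest $h$ for which the right side is less than $\log^*k$. Then $k_h\le k$ and $h=(1-o(1))\log^*k$. Take $\eta(k)=\frac1{2h}+\frac4{h^2}$. ∎

### B.2 Two lemmas

The first lemma moves low-rank solutions between pairs that are close in the tree distance.

**Lemma B.1.** *Suppose $\delta(G,G')\le\varepsilon$ and $\delta(H,H')\le\varepsilon$. Let $R$ be a coupling of $G$ with itself of rank at most $k$. Then*
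$$\min_S\|R(AS-SB)\|_r-2\sqrt k\,\varepsilon\ \le\ d_r(G',H')\ \le\ d_r^{(k)}(G,H)+2\sqrt k\,\varepsilon.$$

The second supplies the hard instances.

**Lemma B.2.** *For every large $h$ there are graphs $G^+,G^-$ with the same nodes and masses such that*
$$\|A^+-A^-\|_{\rm op}\le\frac1{2\,\mathrm{tow}(h)} \tag{7}$$
*and $d_1(G^+,G^-)\ge(\frac12-o(1))/h$. For each $p\in[1,2)$ there are also pairs satisfying (7) with $d_{S_p}(G^+,G^-)\ge2c_p$, where $c_p>0$ does not depend on $h$.*

We will use two further observations. First, for any self-coupling $R$ of $G$ and any coupling $S$,
$$A(RS)-(RS)B=(AR-RA)S+R(AS-SB). \tag{8}$$
Second, every residual $AS-SB$ has rank at most $|V|$, so each of its norms considered here is at most $|V|$ times its operator norm. For a fixed graph $G$, Fact A.2 then gives
$$\mathbb E\,d(G,\mathbb G(n,G))\to0\quad\text{as }n\to\infty,\qquad d\in\{\delta,d_1,d_2,d_{S_p}\}. \tag{9}$$

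### B.3 Proofs of Theorems 4.3 and 4.6

*Upper bounds in Theorem 4.3.* Apply (8) with $R=Q$ from Theorem 4.1. If $S$ is optimal for $d_r$, we get $d_r^{(k)}\le d_r+\eta(k)$. If $S$ is optimal for $\delta$, then (2) gives $d_r\le\eta(k)+\sqrt k\,\delta$. When $\delta\le\varepsilon$, take $k=\lfloor1/\varepsilon\rfloor$. The last term is then at most $\sqrt\varepsilon=o(\eta(k))$.

*Lower bounds in Theorem 4.3.* Take the first pair of Lemma B.2 with $h=\log^*(1/\varepsilon)$. The identity coupling shows that its tree distance is at most $\varepsilon/2$. By (9), there are simple graphs $G,H$ of equal order with $\delta(G,H)\le\varepsilon$ and
$$d_r(G,H)\ge d_1(G,H)\ge(\tfrac12-o(1))/h.$$

Now use this pair with $\varepsilon=1/k$. By (8) and (2), every self-coupling $R$ of $G$ of rank at most $k$ satisfies $\|AR-RA\|_r\ge d_r(G,H)-k^{-1/2}$. Hence $d_r^{(k)}(G,G)\ge(\frac12-o(1))/\log^*k$, whereas $d_r(G,G)=0$. ∎

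*Proof of Theorem 4.6.* For $p>2$, every kernel satisfies
$$\|M\|_{\rm op}\le\|M\|_{S_p}\le\|M\|_2^{2/p}\|M\|_{\rm op}^{1-2/p}, \tag{10}$$
and residuals have $\|M\|_2\le1$. For $p<2$, combine the second pair of Lemma B.2 with (9). ∎

### B.4 Proof of Theorem 5.1

*Upper bound in (a).* Use the parameters of Algorithm 1. By Fact A.2 and Markov's inequality, $\delta(G,\hat G)$ and $\delta(H,\hat H)$ are both at most $\varepsilon$, except with probability $2C\varepsilon$.

Let $v$ be the minimum in Step 4. Identity (8) gives $d_r^{(k)}(\hat G,\hat H)\le v+\eta(k)$. Outside the exceptional event, Lemma B.1 therefore yields
$$v-2\sqrt\varepsilon\le d_r(G,H)\le v+\eta(k)+2\sqrt\varepsilon.$$
All quantities are bounded, so the expected error is at most $\eta(k)/2+O(\sqrt\varepsilon)$. Finally, $\log^*k=\log^*q-O(1)$ and $\sqrt\varepsilon=o((\log^*q)^{-2})$.

*Upper bound in (b).* Use the same samples, and apply the construction of Section B.1 to $\hat G$. The estimator is $u^2$, where
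$$u=\min_S\|\Pi_h(\hat AS-S\hat B)\|_2\le1.$$
By Lemma B.1 with $R=\Pi_h$, it suffices to show that $d_2^{(k)}(\hat G,\hat H)^2\le u^2+O(h^{-2})$.

Let $S$ attain $u$ and put $\Gamma=\hat AS-S\hat B$. With $a_j=(2j+1)/h^2$, define
$$Q'=\sum_{j=0}^{h-1}a_j\Pi_j,\qquad L=\sum_{j=0}^{h-1}a_j(M_j-M_j^*).$$
The weights sum to one, so $Q'$ is a coupling of rank at most $k$. By (5) and (8),
$$d_2^{(k)}(\hat G,\hat H)\le\|LS+Q'\Gamma\|_2+4h^{-2}.$$

The range of $LS+Q'\Gamma$ lies in that of $\Pi_h=\sum_{i=0}^hD_i$, so we bound it level by level. We have $D_iQ'=\chi_iD_i$ with $\chi_i=1-i^2/h^2$. Put $g_i=\|D_i\Gamma\|_2$ and $e_i^2=\|M_{i-1}\|_2^2+\|M_i\|_2^2$, where $M_{-1}$ and $M_h$ are read as zero. Then
$$\|D_i(LS+Q'\Gamma)\|_2\le a_ie_i+\chi_ig_i,\qquad\sum_ig_i^2=u^2,\qquad\sum_ie_i^2\le\tfrac14,$$
the last by (6). For $i\ge1$ we have $1-\chi_i^2\ge i^2/h^2$ and $a_i\le3i/h^2$, so Cauchy–Schwarz gives
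$$(a_ie_i+\chi_ig_i)^2\le g_i^2+\frac{a_i^2e_i^2}{1-\chi_i^2}\le g_i^2+\frac{9e_i^2}{h^2}.$$
For $i=0$ the left side is at most $g_0^2+2h^{-2}$. Summing gives $\|LS+Q'\Gamma\|_2^2\le u^2+5h^{-2}$, as required.

*Upper bound in (c).* Return $d_{S_p}(\hat G,\hat H)$. By the triangle inequality and Theorem 4.6, the error is at most $\delta(G,\hat G)^{1-2/p}+\delta(H,\hat H)^{1-2/p}$. Apply Fact A.2 and Jensen's inequality.

*Lower bounds.* Let $F$ be $d_r$, $d_2^2$, or $d_{S_p}$ with $p<2$. Take the corresponding pair of Lemma B.2 with $h=\log^*q+2$, and put $\Delta=F(G^+,G^-)$. Under hypothesis $\pm$, give the algorithm independent graphs $\mathbb G(n,G^+)$ and $\mathbb G(n,G^\pm)$. By (9), as $n\to\infty$ the target converges in mean to $0$ under $+$ and to $\Delta$ under $-$.

The algorithm touches at most $m'=2q$ nodes of the second graph. Untouched nodes are exchangeable given the transcript, so we may number the nodes in the order in which they are first touched, as in Goldreich & Trevisan (2003). The output is then the same randomized function of $\mathbb G(m',G^\pm)$ under both hypotheses.

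The probability of a given labeled graph on $m'$ nodes is the expectation of a product of $\binom{m'}2$ factors, each $A^\pm$ or $1-A^\pm$. Change the sign in one factor at a time. Conditionally on the other $m'-2$ nodes, each change has the form $\pm\langle f,(A^+-A^-)g\rangle$ with $0\le f,g\le1$. The total variation distance between the two output laws is therefore at most
$$2^{\binom{m'}2}\binom{m'}2\|A^+-A^-\|_{\rm op}\le2^{4q^2-2^q}=o(1).$$
Since $|y|+|y-\Delta|\ge\Delta$ for every $y$, we obtain $\mathbb E_+|\hat F|+\mathbb E_-|\hat F-\Delta|\ge(1-o(1))\Delta$. Letting $n\to\infty$ gives $\mathcal R_q(F)\ge(\frac12-o(1))\Delta$. Lemma B.2 now yields all three lower bounds. ∎

## C Proofs of the Technical Results

### C.1 Proof of Lemma B.1

Choose couplings $S_1,S_2$ whose residuals $\Gamma_1=AS_1-S_1A'$ and $\Gamma_2=B'S_2-S_2B$ have operator norm at most $\varepsilon$. For a coupling $S'$ of $G'$ and $H'$, put $S=S_1S'S_2$. Then
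$$AS-SB=\Gamma_1S'S_2+S_1(A'S'-S'B')S_2+S_1S'\Gamma_2.$$
Multiply on the left by $R$ and bound the first and last terms by (2). Minimizing over $S'$ gives the first inequality.

If $S'$ has rank at most $k$, then (2) bounds those two terms without the factor $R$. This gives $d_r(G,H)\le d_r^{(k)}(G',H')+2\sqrt k\,\varepsilon$. Exchanging the roles of the pairs gives the second inequality. ∎

### C.2 Nearly orthogonal sign matrices

The *correlation* of two sign vectors is the average of their entrywise product.

**Lemma C.1.** *Let $\ell$ be a sufficiently large even integer, let $\ell\le\ell'\le e^{\sqrt\ell/10}$, and put $\gamma=\ell^{-1/4}$. There are $C^+,C^-\in\{\pm1\}^{\ell'\times\ell}$ such that:*

1. *Every row sums to zero.*
2. *Any two of the $2\ell'$ rows have correlation in $[-\gamma,\gamma]$.*
3. *Any two columns of the same matrix have correlation in $[-\gamma,\gamma]$.*

*Proof.* Draw the rows independently and uniformly among the sign vectors with sum zero. Two rows have inner product $4Y-\ell$, where $Y$ is hypergeometric with $\ell/2$ draws and mean $\ell/4$. By Fact A.3, they violate the second property with probability at most $2e^{-\sqrt\ell/4}$. There are at most $2e^{\sqrt\ell/5}$ pairs of rows.

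A column correlation is the average of $\ell'$ independent signs with mean $-1/(\ell-1)\in[-\gamma/2,0]$. It leaves $[-\gamma,\gamma]$ with probability at most $2e^{-\ell'\gamma^2/8}\le2e^{-\sqrt\ell/8}$. There are at most $\ell^2$ pairs of columns. A union bound completes the proof. ∎

### C.3 Proof of Lemma B.2

The two graphs consist of a chain of links between successively larger labels, and they differ only in the last link. A good coupling must match the first label and must fail to match the label entering the last link. The certificate below charges it for each decrease in the matching probability along the chain.

**Construction.** Let $\ell_0$ be even, and set $\ell_{j+1}=2^{\lceil\ell_j^{1/3}\rceil}$ and $\gamma_j=\ell_j^{-1/4}$. If $\ell_0$ exceeds an absolute constant, then
$$16\ell_j\le\ell_{j+1},\qquad\ell_{j+1}^2\le e^{\sqrt{\ell_j}/10},\qquad\ell_j^{1/8}\ge6\,\mathrm{tow}(j). \tag{11}$$
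The last bound holds because $u_j=\ell_j^{1/8}/6$ satisfies $u_0\ge1$ and $u_{j+1}\ge2^{u_j}$. The first gives $\sum_j\gamma_j\le2\gamma_0$.

Fix an integer $1\le N\le\ell_1$. The nodes, with uniform mass, are the tuples
$$x=(c,\,z_0,\dots,z_{h+1},\,s_{-1},\dots,s_h),\qquad c\in\mathbb Z_N,\quad z_j\in\{1,\dots,\ell_j\},\quad s_j\in\{\pm1\}.$$
Primes denote the coordinates of a second node $x'$.

Lemma C.1 provides a matrix $C_0$ of size $N\ell_1\times\ell_0$, matrices $C_j$ of size $\ell_{j+1}\times\ell_j$ for $1\le j<h$, and a pair $C_h^\pm$ of size $\ell_{h+1}\times\ell_h$. For $j<h$, write $C_j^+=C_j^-=C_j$. Define
$$\begin{aligned}
E_{-1}^\pm(x,x')&=f(x):=s_{-1}z_0/\ell_0,\\
E_0^\pm(x,x')&=s_0\,C_0\big((c,z_1),z_0'\big),\\
E_j^\pm(x,x')&=s_j\,\mathbf 1[c-c'\equiv j \bmod N]\;C_j^\pm(z_{j+1},z_j'),\qquad1\le j\le h.
\end{aligned}$$
For weights $w_j\in(0,1]$, chosen below so that $|K^\pm|\le1$, set
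$$K^\pm=\sum_{j=-1}^hw_j\big(E_j^\pm+E_j^{\pm*}\big),\qquad A^\pm(x,x')=\frac{1+K^\pm(x,x')}2.$$

**Products of links.** For any choice of superscripts,
$$E_iE_j=0\ \text{ for all }i,j,\qquad E_i^*E_j=E_iE_j^*=0\ \text{ for }i\ne j. \tag{12}$$
The products $E_iE_j$ and $E_i^*E_j$ vanish on averaging over the sign $s_j$ of the intermediate node. For $E_iE_j^*$, we may assume $j>i$. We then average over the coordinate $z_j$ of the intermediate node and use the zero row sums.

For $j\ge1$, the kernel $E_j^{\pm*}E_j^\pm$ equals $N^{-1}\mathbf 1[c=c']$ times the correlation of columns $z_j$ and $z_j'$ of $C_j^\pm$. The kernel $E_j^+E_j^{-*}$ equals $N^{-1}\mathbf 1[c=c']$ times the correlation of row $z_{j+1}$ of $C_j^+$ with row $z_{j+1}'$ of $C_j^-$. For $j=0$, the same statements hold without the prefactor and with rows indexed by $(c,z_1)$.

The operator norm of a symmetric kernel is at most the largest row average of its absolute value. Hence, for $j\ge0$,
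$$\|E_j^\pm\|_{\rm op}\le(\ell_j^{-1}+\gamma_j)^{1/2}\le\sqrt2\,\ell_j^{-1/8}\le\frac1{4\,\mathrm{tow}(j)}. \tag{13}$$
Only the last link differs between the graphs, so (7) follows.

**The dual certificate.** Let $S$ be any coupling, and put
$$\Gamma=A^+S-SA^-=\tfrac12(K^+S-SK^-),\qquad Z_j=E_j^+-E_j^{-*}.$$
By (12),
$$\langle\Gamma,Z_j\rangle=\tfrac12\langle S,K^+Z_j-Z_jK^-\rangle
=\frac{w_j}2\big\langle S,\ E_j^{+*}E_j^++E_j^{-*}E_j^--2E_j^+E_j^{-*}\big\rangle.$$

Draw $(x,x')$ from the transport plan of $S$. Let $\pi_0=\Pr(z_0=z_0')$, let $\pi_j=\Pr(c=c',\,z_j=z_j')$ for $1\le j\le h$, and set $\pi_{h+1}=0$. The correlation bounds give
$$\begin{aligned}
\langle\Gamma,Z_{-1}\rangle&=\frac{w_{-1}}2\,\mathbb E\big(f(x)-f(x')\big)^2\ge\frac{w_{-1}}{2\ell_0^2}(1-\pi_0),\\
\langle\Gamma,Z_0\rangle&\ge w_0(\pi_0-\pi_1-2\gamma_0),\\
\langle\Gamma,Z_j\rangle&\ge\frac{w_j}N(\pi_j-\pi_{j+1}-2\gamma_j),\qquad1\le j\le h.
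\end{aligned}$$
The case $j=h$ uses that every row of $C_h^+$ has correlation at most $\gamma_h$ with every row of $C_h^-$. After rescaling, the probabilities telescope:
$$\langle\Gamma,Z\rangle\ge1-4\gamma_0,\qquad\text{where}\quad Z=\frac{2\ell_0^2}{w_{-1}}Z_{-1}+\frac1{w_0}Z_0+\sum_{j=1}^h\frac N{w_j}Z_j. \tag{14}$$
The kernel $Z$ does not depend on $S$. It remains to choose the parameters and bound a dual norm of $Z$.

**The bound for $d_1$.** Take
$$N=2h+1,\qquad\ell_0=2\lceil h^{1/8}\rceil,\qquad w_{-1}=w_0=\alpha:=h^{-1/4},\qquad w_1=\dots=w_h=1-4\alpha.$$
For large $h$, we have $N\le\ell_1$ and (11) holds.

For $1\le j\le h$, the kernels $E_j^\pm$ are supported on $c-c'\equiv j$, and their transposes on $c-c'\equiv-j$. These $2h$ sets are disjoint. Thus $|K^\pm|\le4\alpha+(1-4\alpha)=1$, and
$$\max_{x,x'}|Z(x,x')|\le\frac{4\ell_0^2+2}\alpha+\frac{2h+1}{1-4\alpha}=(2+o(1))h.$$
Since $\gamma_0\to0$, inequality (14) gives $\|\Gamma\|_1\ge(\frac12-o(1))/h$ for every coupling.

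**The bound for $d_{S_p}$.** Take $N=1$ and $w_j=2^{-j-3}$, so that $|K^\pm|\le2\sum_{j\ge-1}w_j=1$. Let $\ell_0$ be a constant large enough for (11) and for $\gamma_0\le\frac18$.

Let $p'>2$ be the exponent conjugate to $p$, and put $\theta=1-2/p'>0$. Every link has $\|E_j^\pm\|_2\le1$, so (10) and (13) give $\|Z_{-1}\|_{S_{p'}}\le2$ and $\|Z_j\|_{S_{p'}}\le2\,\mathrm{tow}(j)^{-\theta}$ for $j\ge0$. Therefore
$$\|Z\|_{S_{p'}}\le16\ell_0^2+\sum_{j\ge0}2^{j+4}\,\mathrm{tow}(j)^{-\theta}=:\Lambda_p<\infty.$$
By (14) and Hölder's inequality for Schatten norms, $\|\Gamma\|_{S_p}\ge1/(2\Lambda_p)$ for every coupling and every $h$. Take $c_p=1/(4\Lambda_p)$. ∎
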